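# Exact Convergence Exponents for Consensus Algorithms with Markovian Noise and Gradient Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wai proved that decentralized stochastic approximation with Markovian noise and a biased mean field converges at the rate $O(\log T/\sqrt T)$ with steps of order $a/\sqrt t$. Every $a>0$ is allowed, provided the mean field controls the differences between the agents' updates. We ask how large $a$ can be when these differences may also grow like $\beta|\theta|$, as they generally do for Lipschitz updates. The answer depends on one number, $\kappa=2a^2\chi GL\beta$. Here $\chi$ measures the gradient bias, $L$ is the Lipschitz constant, and $G$ is the value of a control problem attached to the network. The error is $O(\log T/\sqrt T)$ for $\kappa<1/2$, $O(\log^2T/\sqrt T)$ for $\kappa=1/2$, and $O(T^{\kappa-1})$ for $\kappa>1/2$. As a function of $\kappa$, the exponent is exact on every fixed, periodic or Markov-switching network. The Markov chain can also resonate with the network: we give a divergent instance that converges at the full rate once the graph process is replaced by an independent copy.

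## 1 Introduction

In decentralized stochastic approximation (DSA), each agent averages its parameter with its neighbors and takes a local stochastic step. Wai [1] analyzed this scheme with Markov samples and with an averaged mean field that is only aligned with a gradient, in the sense of [2]. The recommended step size is $\gamma_t=a/\sqrt{t+a_1}$, and the value of $a$ affects only the constant in the rate.

That conclusion rests on the heterogeneity condition [1, H7], which bounds the differences between local updates by a multiple of $1+|\bar h(\theta)|$, where $\bar h$ is the averaged mean field. The condition can fail even for affine updates, when the averaged problem has a flat direction that the local problems lack. Along such a direction, disagreement pushes the average iterate outward, and moving outward creates more disagreement.

This paper determines the strength of that feedback. Our contributions are:

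- We show that the decay $1/\sqrt t$ is critical, so that the constant $a$ enters the *exponent* of the rate. The exponent is $\max\{\kappa,\frac12\}-1$ for an explicit $\kappa$. The rate of [1] survives for $\kappa<1/2$, and DSA can diverge for $\kappa>1$.
- We prove that this exponent is exact for every network and every level of gradient bias. The network enters through a gain $G$, which is the inverse spectral gap for a fixed symmetric matrix. The noise level and the mixing time of the data do not enter.
- We allow one Markov chain to drive both the graph and the data, and show that their correlation alone can turn convergence into divergence.

Analyses of plain decentralized SGD for non-convex costs usually assume a condition like [1, H7]; see [3, 4], and [5] for a recent discussion. One can instead require every local cost to be bounded below [6], or add gradient tracking [7]. The closest negative result is [8, Example 3], where two agents with costs $\pm\theta^2/2$ diverge under every constant step size; see also [9]. Our hard instances build on that mechanism. Distance-dependent *noise* in centralized SGD is studied in [10, 11].

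We use the splitting into average and consensus error from [1], and the classical device of averaging over blocks with a frozen parameter, as in [12]. Our potential function imitates the Riccati proof of Hardy's inequality and of Kneser's non-oscillation test [13]. The gain $G$ is an adversarial counterpart of the steady-state disagreement in [14]. We know of no earlier determination of the thresholds or of the exponent.

## 2 Decentralized SA Scheme

There are $n\ge2$ agents, and $|\cdot|$ is the Euclidean norm. For stacked vectors $e=(e_1,\dots,e_n)$ we use $\langle e,e'\rangle=\frac1n\sum_i\langle e_i,e_i'\rangle$ and $\|e\|^2=\langle e,e\rangle$. We call $e$ *centered* if $\sum_ie_i=0$, and $\Pi$ denotes the orthogonal projection onto centered vectors.

From a common deterministic starting point, the agents run

$$\theta_i^{(t+1)}=\sum_{j=1}^nA_{ij}(Y^{t+1})\,\theta_j^{(t)}-\gamma_tH_i(\theta_i^{(t)};X^{t+1}),\qquad \gamma_t=\frac a{\sqrt{t+a_1}},\tag{1}$$

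where $a,a_1>0$. Write $\theta_t=\frac1n\sum_i\theta_i^{(t)}$ for the average and $e_t=(\theta_i^{(t)}-\theta_t)_i$ for the consensus error. The letters $C,c$ denote positive constants that may depend on the instance and on $a,a_1$, but not on time.

**H1.** *$Y^t$ is an irreducible Markov chain on a finite set, with kernel $Q$. Every $A(y)$ is nonnegative and doubly stochastic. Some path $y_1,\dots,y_B$ of positive probability satisfies $\|A(y_B)\cdots A(y_1)\Pi\|<1$.*

**H2.** *$X^t$ is a Markov chain with kernel $P$ and a stationary law $\mu$. The state $Y^t$ is a function of $X^t$, and the law of $Y^{t+1}$ given $\mathcal F_t=\sigma(X^0,\dots,X^t)$ is $Q(Y^t,\cdot)$.*

Thus the data may depend on the present and past of the graph process, but may not anticipate it. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\Phi_{s,t}=A(Y^s)\cdots A(Y^{t+1})\Pi$. Each factor has norm at most one, and from any state the path in H1 occurs within a bounded time with probability bounded below. Hence, for some $\lambda\in(0,1)$,

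$$\mathbb E_t\|\Phi_{s,t}\|^2\le C\lambda^{2(s-t)},\qquad s\ge t.\tag{2}$$

Let $\mathbf H=(H_1,\dots,H_n)$, $\bar H=\frac1n\sum_iH_i$ and $\bar h(\theta)=\int\bar H(\theta;x)\,\mu(dx)$. The next three assumptions follow [1].

**H3.** *There are a function $V\ge V^\star>-\infty$ with Lipschitz gradient and constants $c_0>0$, $d_0\ge c_0^2$, such that for all $\theta$,*
$$\langle\nabla V(\theta),\bar h(\theta)\rangle\ge c_0|\bar h(\theta)|^2,\qquad|\nabla V(\theta)|^2\le d_0|\bar h(\theta)|^2.$$

We call $\chi=\sqrt{d_0}/c_0\ge1$ the *bias ratio*. Exact gradients have $\chi=1$.

**H4.** *There is a bounded measurable $\hat H$ with $\bar H(\theta;x)-\bar h(\theta)=\hat H(\theta;x)-P\hat H(\theta;x)$.*

This holds when the averaged noise is bounded and the chain is uniformly ergodic. We do not need $\hat H$ to be Lipschitz.

**H5.** *Each $H_i(\cdot\,;x)$ is $L_i(x)$-Lipschitz, with $\frac1n\sum_iL_i(x)^2\le L^2$ for all $x$.*

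In place of [1, H7] we assume the following.

**H6.** *For some $\zeta\ge0$ and $0<\beta\le L$, and all $\theta,x$,*
$$\|\Pi\mathbf H(\theta;x)\|\le\zeta\big(1+|\bar h(\theta)|\big)+\beta|\theta|.$$

If the updates are bounded in $x$ at a single value of $\theta$, then H5 implies H6 with $\beta=L$. So $\beta=L$ amounts to making no heterogeneity assumption. At the other end, [1, H7] implies H6 with arbitrarily small $\beta$.

It remains to measure the network. An *input* is a sequence of centered vectors $f_t\in(\mathbb R^k)^n$, for any $k$, such that $\|f_t\|\le1$ and $f_t$ is a function of $Y^0,\dots,Y^{t+1}$. Its *response* is

$$r_0=0,\qquad r_{t+1}=A(Y^{t+1})\,r_t+f_t.\tag{3}$$

Let $U_N(y)$ be the supremum of $\mathbb E\big[\sum_{t<N}\|r_t\|\,\big|\,Y^0=y\big]$ over all inputs.

**Lemma 1.** *Under H1 there is a number $G\ge1$, the* network gain, *such that $|U_N(y)-NG|\le C$ for all $N,y$. Assume also H2, and start (3) from $r_t=0$ at any time $t$, with centered $\mathcal F_{s+1}$-measurable $f_s$ of norm at most one. Then*
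$$\mathbb E_t\|r_s\|^2\le C,\qquad\mathbb E_t\sum_{s=t}^{t+N-1}\|r_s\|\le NG+C.\tag{4}$$

The proof is in Appendix A. In words, $G$ is the largest long-run average disagreement that a unit disturbance can sustain while observing the graph.

### 2.1 Fixed Graphs

Let $A$ be fixed and symmetric, with $\|A\Pi\|=1-\bar\rho$. Then $\|r_t\|\le\sum_{j<t}(1-\bar\rho)^j$. Equality holds for $f_t=(\pm1)^t\phi$, where $\phi$ is a centered unit eigenvector with eigenvalue $\pm(1-\bar\rho)$. Therefore $G=1/\bar\rho$.

### 2.2 Intermittent and Random Gossip

Suppose the agents average exactly at every $B$th step and do not communicate otherwise. The largest responses over a period are $1,2,\dots,B$, so $G=(B+1)/2$.

Suppose instead that the matrices are i.i.d., symmetric and positive semidefinite, with $\|\mathbb E[A]\,\Pi\|=1-\rho$. Then $1/\rho\le G\le2/\rho$. The lower bound follows from a constant input and Jensen's inequality. The upper bound follows from $\mathbb E[A^2]\preceq\mathbb E[A]$, which gives contraction in $L^2$ by the factor $1-\rho/2$.

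## 3 Finite-Time Analysis of DSA

As in [1], we measure stationarity at a random iteration drawn with probability proportional to the step size. Define

$$\mathcal E_T=\frac{\sum_{t=0}^T\gamma_t\,\mathbb E|\bar h(\theta_t)|^2}{\sum_{t=0}^T\gamma_t},\qquad\kappa=2a^2\chi\,G\,L\,\beta.$$

**Theorem 1.** *Under H1–H6, for all $T\ge2$,*
$$\mathcal E_T\le C\cdot\begin{cases}T^{-1/2}\log T,&\kappa<1/2,\\ T^{-1/2}\log^2T,&\kappa=1/2,\\ T^{\kappa-1},&\kappa>1/2.\end{cases}$$
*The same bounds hold with $|\nabla V(\theta_t)|^2$ or $\|e_t\|^2$ in place of $|\bar h(\theta_t)|^2$.*

**Theorem 2.** *Fix a network satisfying H1, and constants $a,a_1,c_0,d_0,L,\beta$ as above. Put $\kappa_0=\kappa$ if the network is a fixed symmetric matrix, and $\kappa_0=\kappa\sqrt{1-\beta^2/L^2}$ otherwise. For every $\kappa'\in(0,\kappa_0)$, some instance satisfying H2–H6 with these constants has*
$$\mathbb E|\bar h(\theta_t)|^2\ge c\,t^{\kappa'-1}\quad\text{for all large }t.$$
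*In this instance $V$ is a convex quadratic and the updates are affine. The chain $X^t$ is finite and irreducible, and it is aperiodic if $Y^t$ is.*

The ratio $\beta/L$ can be made small while the product $L\beta$ stays fixed. Moreover, the scalar example $H_i=\nu\theta+\xi$, with i.i.d. signs $\xi$, has $\mathbb E\theta_t^2\asymp\gamma_t$ and so $\mathcal E_T\asymp\log T/\sqrt T$. Hence, for every network, every $a$, every $\chi$ and every value of $L\beta$,

$$\sup_{\text{instances}}\ \limsup_{T\to\infty}\frac{\log\mathcal E_T}{\log T}=\max\Big\{\kappa,\frac12\Big\}-1.\tag{5}$$

On a fixed symmetric network, (5) holds for each pair $(L,\beta)$ separately. In particular, with no heterogeneity assumption, put

$$a_\star=\frac1{2L}\Big(\frac{c_0\,\bar\rho}{\sqrt{d_0}}\Big)^{1/2}.$$

The rate of [1] holds for $a<a_\star$. For $a>a_\star$ the worst-case exponent is $a^2/(2a_\star^2)-1$, so DSA can diverge once $a>\sqrt2\,a_\star$.

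When $c_0=d_0=1$ and $1-\bar\rho$ is an eigenvalue of $A$, these hard instances can be taken to be ordinary decentralized SGD with i.i.d. additive noise. The local costs are then indefinite quadratics with a convex average.

The dependence between graph and data also matters.

**Corollary 1.** *There is a two-agent instance with i.i.d. symmetric mixing matrices for which $\mathbb E|\bar h(\theta_t)|^2\ge ct^2$ for large $t$. If the sequence of matrices is replaced by an independent copy and nothing else is changed, then $\mathcal E_T=O(\log T/\sqrt T)$.*

### 3.1 Proof of Theorem 1

We work with blocks that are long enough to average the noise and the network, and short enough that the parameter barely moves. For a block starting at time $t$, put

$$\gamma=\gamma_t,\qquad m=\lceil\gamma^{-2/3}\rceil,\qquad\eta=\sum_{s=t}^{t+m-1}\gamma_s.$$

Then $\gamma\asymp\eta^3$, $m\asymp\eta^{-2}$ and $1-\gamma_{t+m}/\gamma=O(\eta^4)$. Abbreviate $\theta=\theta_t$, $e=e_t$ and $h=\bar h(\theta)$, and mark values at time $t+m$ with a prime. Errors are measured by

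$$\omega=|h|+\gamma|\theta|+\|e\|,\qquad\Omega=\eta(\omega+\eta).$$

Let $\tilde r_s$ be the solution of (3) started from $\tilde r_t=0$, with the frozen input $-\gamma_s\Pi\mathbf H(\theta;X^{s+1})$.

**Lemma 2.** *For all large $t$, all values of the iterates at time $t$, and $t\le s\le t+m$,*
$$\mathbb E_t|\theta_s-\theta|^2\le C\Omega^2,\qquad\mathbb E_t\|e_s\|^2\le C\big(\lambda^{2(s-t)}\|e\|^2+\gamma^2|\theta|^2+\Omega^2\big).\tag{6}$$
*Moreover, $\mathbb E_t\theta'=\theta+\eta(u-h)$, where*
$$u=-\,\mathbb E_t\sum_{s=t}^{t+m-1}\frac{\gamma_s}{\eta n}\sum_{i=1}^n\Big[H_i(\theta+\tilde r_{s,i};X^{s+1})-H_i(\theta;X^{s+1})\Big]+O(\Omega),\tag{7}$$
$$|u|\le GL\beta\,\gamma|\theta|+C\Omega.\tag{8}$$

The proof is in Appendix B. The next lemma accounts for the gradient bias. It implies that a perturbation $u$ can move the iterate at speed at most $\chi|u|$ without decreasing $V$.

**Lemma 3.** *Under H3, for any $\theta$, any $u$, and $v=u-\bar h(\theta)$,*
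$$|v|^2+\frac2{c_0}\langle\nabla V(\theta),v\rangle\le\chi^2|u|^2.$$

*Proof.* Let $g_0=\nabla V(\theta)/c_0$ and $h=\bar h(\theta)$. Then $\langle g_0,h\rangle\ge|h|^2$ and $|g_0|\le\chi|h|$, so $|g_0-h|^2\le(\chi^2-1)|h|^2$. The left side equals $|u|^2+2\langle g_0-h,u\rangle+|h|^2-2\langle g_0,h\rangle$. This is at most
$$|u|^2+2\sqrt{\chi^2-1}\,|h||u|-|h|^2\le\chi^2|u|^2.\qquad\square$$

**One block.** Put $\Lambda=\chi GL\beta$, $F=\frac2{c_0}(V-V^\star)$ and $v=u-h$. Since $\eta\gamma|\theta|\le\Omega$, the bound (8) gives $\eta\chi^2|u|^2\le\eta\Lambda^2\gamma^2|\theta|^2+C\Omega^2$. Using the smoothness of $V$, Lemmas 2 and 3, and $\lambda^m\le C\eta$, we obtain

$$\begin{aligned}
\mathbb E_tF(\theta')&\le F(\theta)+\eta\big(\Lambda^2\gamma^2|\theta|^2-|v|^2\big)+C\Omega^2,\\
\mathbb E_t|\theta'|^2&\le|\theta|^2+2\eta|\theta||v|+C\Omega^2,\\
\mathbb E_t\|e'\|^2&\le C\gamma^2|\theta|^2+C\Omega^2.
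\end{aligned}\tag{9}$$

Also $|h|\le|v|+|u|\le|v|+C\gamma|\theta|+C\eta\omega+C\eta^2$. For large $t$ this yields

$$\begin{aligned}
\omega^2&\le C\big(|v|^2+\gamma^2|\theta|^2+\|e\|^2+\eta^4\big),\\
\Omega^2&\le C\eta^2\big(|v|^2+\gamma^2|\theta|^2+\|e\|^2\big)+C\eta^4.
\end{aligned}\tag{10}$$

Consider the potential

$$W=F(\theta)+\Lambda\gamma|\theta|^2+\sqrt\gamma\,\|e\|^2.$$

Add the three lines of (9) with weights $1$, $\Lambda\gamma'$ and $\sqrt{\gamma'}$, and apply (10). The terms containing $v$ are at most

$$\eta\Big(2\Lambda\gamma|\theta||v|-(1-C\eta)|v|^2\Big)\le\frac{\eta\Lambda^2\gamma^2|\theta|^2}{1-C\eta}.$$

The terms containing $e$ are at most $C\eta^2\|e\|^2\le\sqrt\gamma\,\|e\|^2$, because $\sqrt\gamma\asymp\eta^{3/2}$. Therefore

$$\mathbb E_tW'\le W+\Big[2\Lambda\eta\gamma\,(1+C\sqrt\eta)-\Big(1-\frac{\gamma'}\gamma\Big)\Big]\Lambda\gamma|\theta|^2+C\eta^4.\tag{11}$$

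The two terms in the bracket have the same order. This is why the constant $a$ matters.

**Summation over blocks.** Take consecutive blocks starting at $t_0<t_1<\cdots$, with $t_0$ large. Let $m_j,\eta_j,v_j,\omega_j$ belong to block $j$, and put $\varepsilon_j=m_j/(t_j+a_1)\asymp\eta_j^4$. In that block,

$$2\Lambda\eta\gamma=\kappa\varepsilon_j+O(\varepsilon_j^2),\qquad1-\gamma'/\gamma=\tfrac12\varepsilon_j+O(\varepsilon_j^2).$$

Let $W_j$ and $R_j$ be the expectations of $W$ and $\Lambda\gamma|\theta|^2$ at time $t_j$. They are finite, since H4–H6 bound the iterates over any finite time. We have $0\le R_j\le W_j$, and (11) becomes

$$W_{j+1}\le W_j+\varepsilon_j\Big(\kappa-\frac12+Ct_j^{-1/12}\Big)R_j+C\varepsilon_j.\tag{12}$$

Note that $\sum_{i<j}\varepsilon_i=\log t_j+O(1)$ and $\sum_i\varepsilon_it_i^{-1/12}<\infty$. Set $S_J=\sum_{j\le J}\varepsilon_jR_j$.

If $\kappa<1/2$, the coefficient of $R_j$ in (12) is at most $-c\varepsilon_j$ once $t_0$ is large. Summing gives $S_J\le C\log t_J$.

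If $\kappa\ge1/2$, we replace $R_j$ by $W_j$ in (12) and iterate:

$$W_j\le Ct_j^{\kappa-1/2}\Big(1+\sum_{i<j}\varepsilon_it_i^{1/2-\kappa}\Big).$$

This gives $S_J\le C\log^2t_J$ for $\kappa=1/2$, and $S_J\le Ct_J^{\kappa-1/2}$ for $\kappa>1/2$.

Finally, add the first line of (9) to $\eta_{j+1}$ times the third, take expectations, and sum over $j$. Use $\eta_{j+1}\le C\eta_j$, and absorb the errors containing $v$ and $e$ by (10). Since $\eta_j\gamma_{t_j}^2\mathbb E|\theta_{t_j}|^2\asymp\varepsilon_jR_j$, the result is

$$\sum_{j\le J}\eta_j\,\mathbb E\big[|v_j|^2+\|e_{t_j}\|^2\big]\le C(\log t_J+S_J).$$

By (10), the same bound holds for $\sum_{j\le J}\eta_j\mathbb E\omega_j^2$. The field $\bar h$ is $L$-Lipschitz, so (6) shows that every time $s$ in block $j$ satisfies

$$\mathbb E\big[|\bar h(\theta_s)|^2+\|e_s\|^2\big]\le C\big(\mathbb E\omega_j^2+\eta_j^4\big).$$

Consequently, for $t_J\le T<t_{J+1}$,

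$$\sum_{s\le T}\gamma_s\,\mathbb E\big[|\bar h(\theta_s)|^2+\|e_s\|^2\big]\le C(\log T+S_J).$$

Dividing by $\sum_{s\le T}\gamma_s\asymp\sqrt T$ proves the theorem. The statement for $\nabla V$ follows from H3. $\square$

### 3.2 Proof of Theorem 2

We first construct data that excite the network almost optimally and read off its response.

**Lemma 4.** *Let $0<G'<G$. There are a finite irreducible chain $X^t$ satisfying H2, aperiodic if $Y^t$ is, and centered vectors $f(x),g(x)\in(\mathbb R^k)^n$ of norm at most one, with the following property. For all $t$ and all large $m$, the response to the input $f(X^{s+1})$, started from $r_t=0$, satisfies*
$$\frac1m\,\mathbb E_t\sum_{s=t}^{t+m-1}\langle g(X^{s+1}),r_s\rangle\ge G'.\tag{13}$$
*For a fixed symmetric matrix one can arrange that $|f_i(x)|=|g_i(x)|$ for all $i,x$.*

The proof is in Appendix C.

**The instance.** Define $\alpha\in[0,\pi/2)$ by $\cos\alpha=1/\chi$. Choose unit vectors $w,\tilde w\in\mathbb R^2$ as follows.

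- If $\alpha>0$, take $w=(\cos\alpha,\sin\alpha)$ and $\tilde w=(1,0)$.
- If $\alpha=0$, take $w=\tilde w=(\cos\delta,\sin\delta)$ for a small $\delta>0$.

In both cases $w_2>0$. The number $\chi'=\tilde w_1(w_1+w_2\tan\alpha)$ equals $\chi$ in the first case and tends to $\chi$ as $\delta\to0$ in the second.

Append an independent i.i.d. uniform sign $\xi^t$ to $X^t$. For $\theta=(p,q,z)\in\mathbb R\times\mathbb R\times\mathbb R^k$ and parameters $\nu,\ell,b>0$ with $b\le\beta$, define

$$V(\theta)=\frac{\nu\sqrt{d_0}}2\big(q^2+|z|^2\big),\qquad\bar h(\theta)=\nu\,(-q\sin\alpha,\ q\cos\alpha,\ z),$$

$$H_i(\theta;x)=\bar h(\theta)-\Big(\ell\,\langle g_i(x),z\rangle\,w,\ \ b\,\langle\tilde w,(p,q)\rangle\,f_i(x)\Big)+(\xi,0,0).$$

Because $f$ and $g$ are centered, $\bar H=\bar h+(\xi,0,0)$, and H4 holds. H3 follows from $c_0=\sqrt{d_0}\cos\alpha$. H6 follows from

$$\|\Pi\mathbf H(\theta;x)\|\le\ell|z|+b|\theta|\le(\ell/\nu)|\bar h(\theta)|+\beta|\theta|.$$

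We also have $L_i(x)\le\nu+\max\{\ell|g_i(x)|,\,b|f_i(x)|\}$. So H5 holds if $\nu+\sqrt{\ell^2+b^2}\le L$. For a fixed symmetric matrix it is enough that $\nu+\max\{\ell,b\}\le L$. In either case we can choose the parameters so that H5 holds and

$$\Lambda'=\chi'G'\ell b\qquad\text{satisfies}\qquad2a^2\Lambda'\ge\kappa'.$$

**Removing the noise.** Fix a large $t_0$. Define the *free run* as the solution of (1) with $\xi\equiv0$, started at time $t_0$ with every agent at $(1,0,0)$. By linearity, the true iterate at time $t\ge t_0$ is $-\gamma_{t_0-1}\xi^{t_0}$ times the free run, plus a term not involving $\xi^{t_0}$. Hence $\mathbb E|\bar h(\theta_t)|^2$ is at least $\gamma_{t_0-1}^2$ times its value for the free run. From now on we study the free run.

Its dynamics are linear. Applying Lemma 2 to large multiples of the state and rescaling, we may take $\Omega=\eta\omega$. Put

$$\sigma=p+q\tan\alpha,\qquad\psi=|(q,z)|.$$

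The field $\bar h$ does not move $\sigma$. Furthermore $|h|=\nu\psi$ and $|\theta-(\sigma,0,0)|\le\chi\psi$, so

$$\Omega\asymp\eta\big(\psi+\gamma|\sigma|+\|e\|\big).\tag{14}$$

**The drift.** The frozen input equals $\gamma b\tilde w_1\sigma\,(0,0,f(X^{s+1}))$ up to an error of norm at most $C(\gamma\psi+\eta^4\gamma|\sigma|)\le C\Omega$. By (4), therefore,
$$\tilde r_s=\gamma b\tilde w_1\sigma\,(0,0,r_s)+O(\Omega)$$
in conditional $L^2$, with $r_s$ as in Lemma 4.

Insert this into (7). The contribution of $\bar h$ vanishes, because $\bar h$ is linear and $\tilde r_s$ is centered. Since $\gamma_s/\eta=(1+O(\eta^4))/m$, we get

$$u=\gamma\,\Gamma\sigma\,(w,0)+O(\Omega),$$

where $\Gamma$ is $\ell b\tilde w_1$ times the left side of (13). Thus $\Gamma$ is $\mathcal F_t$-measurable and $\ell b\tilde w_1G'\le\Gamma\le C$. With $\nu_0=\nu\cos\alpha$ and $\hat\Lambda=\Gamma(w_1+w_2\tan\alpha)\in[\Lambda',C]$,

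$$\begin{aligned}
\mathbb E_t\sigma'&=(1+\eta\gamma\hat\Lambda)\,\sigma+O(\eta\Omega),\\
\mathbb E_tq'&=(1-\nu_0\eta)\,q+\eta\gamma\,\Gamma w_2\,\sigma+O(\eta\Omega),\\
\mathbb E_tz'&=(1-\nu\eta)\,z+O(\eta\Omega).
\end{aligned}\tag{15}$$

By (6), the conditional variances of these quantities are $O(\Omega^2)$.

**Growth along the flat direction.** Let $M_j,\Psi_j,E_j$ be the expectations of $\sigma^2,\psi^2,\|e\|^2$ at time $t_j$. Below, $\eta$ and $\gamma$ refer to block $j$. Combine (6), (14) and (15) with the inequality $((1-\epsilon)x+y)^2\le(1-\epsilon)x^2+y^2/\epsilon$, taking $\epsilon=\nu_0\eta$. This gives

$$\begin{aligned}
\Psi_{j+1}&\le(1-\nu_0\eta)\Psi_j+C_1\eta\gamma^2M_j+C_1\eta^2(\Psi_j+E_j),\\
E_{j+1}&\le C_1\gamma^2M_j+C_1\eta^2(\Psi_j+E_j),
\end{aligned}\tag{16}$$

with $C_1$ independent of $t_0$. Put $K=2C_1(1+1/\nu_0)$. We claim that, if $t_0$ is large enough,

$$\Psi_j,\ E_j\le K\gamma_{t_j}^2M_j\qquad\text{for all }j.\tag{17}$$

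This holds for $j=0$, where $\Psi_0=E_0=0$ and $M_0=1$. If it holds at $j$, then (14) gives $\mathbb E\Omega^2\le C\eta^2\gamma^2M_j$. The first line of (15) then yields

$$\big(1+2\Lambda'\eta\gamma-C\eta^2\gamma\big)M_j\le M_{j+1}\le(1+C\eta\gamma)M_j.\tag{18}$$

In particular $M_{j+1}\ge M_j$, so $\gamma_{t_{j+1}}^2M_{j+1}\ge(1-C\eta^4)\gamma^2M_j$. On the other hand, (16) gives

$$\Psi_{j+1}\le K\big(1-\tfrac12\nu_0\eta+2C_1\eta^2\big)\gamma^2M_j,\qquad E_{j+1}\le K\big(\tfrac12+2C_1\eta^2\big)\gamma^2M_j.$$

This proves (17) at $j+1$.

We have $\sum_{i<j}\eta_i\gamma_{t_i}=a^2\log t_j+O(1)$ and $\sum_i\eta_i^2\gamma_{t_i}<\infty$. Hence (18) implies $M_j\ge c\,t_j^{\kappa'}$.

**Transfer to the mean field.** Let $Z_j=\mathbb E[\sigma q]$ at time $t_j$. By (6), (17) and (18), $|\mathbb E[(\sigma'-\sigma)q']|\le C\eta\gamma^2M_j$. The error term in the second line of (15) contributes at most $C\eta^2\gamma M_j$ to $\mathbb E[\sigma q']$. Since $\Gamma w_2\ge c$, for large $t_0$ we obtain

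$$Z_{j+1}\ge(1-\nu_0\eta)Z_j+c\,\eta\gamma M_j,\qquad Z_0=0.$$

By (18), the nonnegative ratios $\tilde Z_j=Z_j/(\gamma_{t_j}M_j)$ satisfy $\tilde Z_{j+1}\ge(1-C\eta_j)\tilde Z_j+c\eta_j$. As $\sum_j\eta_j=\infty$, it follows that $\liminf_j\tilde Z_j>0$. The Cauchy–Schwarz inequality now gives, for large $j$,

$$\mathbb Eq_{t_j}^2\ge Z_j^2/M_j\ge c\,\gamma_{t_j}^2M_j.$$

Within block $j$, (6) shows that $q$ changes by $O(\eta_j\gamma_{t_j}\sqrt{M_j})$ in $L^2$, which is of smaller order. Therefore $\mathbb E|\bar h(\theta_t)|^2\ge\nu^2\,\mathbb Eq_t^2\ge c\,t^{\kappa'-1}$ for all large $t$. $\square$

To obtain the SGD instances mentioned after Theorem 2, suppose $A\phi=(1-\bar\rho)\phi$ for a centered unit vector $\phi$. Then the constant choice $f=g=\phi$ already satisfies (13). With $c_0=d_0=1$ and $\ell=b=L-\nu$, the update $H_i$ is the gradient of $V-\ell\phi_iz\langle w,(p,q)\rangle+\xi p$.

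**Extension to Independent Graphs.** The proof of Theorem 1 uses $G$ only through (4), applied to the frozen inputs. Any smaller constant that is valid for those inputs can therefore replace $G$. This gives Corollary 1.

Take $n=2$, $\bar\rho=1/100$, i.i.d. uniform signs $Y^t$, and

$$A(y)=\tfrac12\mathbf 1\mathbf 1^\top+y(1-\bar\rho)\Pi.$$

Choosing $f_t$ parallel to $A(Y^{t+1})r_t$ shows that $G=1/\bar\rho=100$. Take $\beta=L/2$, and choose $a$ so that $\kappa=4$. Then $\kappa_0=2\sqrt3>3$, and Theorem 2 with $\kappa'=3$ supplies the divergent instance.

Now keep its data and drive the matrices by an independent sign sequence. For inputs determined by the data, the cross term in $\|r_{s+1}\|^2$ has mean zero. Thus
$$\mathbb E_t\|r_{s+1}\|^2\le(1-\bar\rho)^2\,\mathbb E_t\|r_s\|^2+1,$$
and so $\mathbb E_t\|r_s\|\le\bar\rho^{-1/2}=10$. Theorem 1 applies with $10$ in place of $G$, that is, with $\kappa=0.4$. $\square$

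## 4 Conclusions

When heterogeneity can grow linearly, the constant in the step size $a/\sqrt t$ decides whether DSA attains the centralized rate, converges more slowly, or diverges. The gradient bias, the network and the heterogeneity combine in the single number $\kappa$, and (5) gives the exact worst-case exponent.

Some finer points remain open. We have not shown that the second logarithm at $\kappa=1/2$ is necessary, and at $\kappa=1$ we prove only that $\mathcal E_T$ is bounded. For networks other than fixed symmetric ones, our bounds match when the product $L\beta$ is prescribed, but leave a gap when $L$ and $\beta$ are prescribed separately. We have also not tracked the prefactor $C$ in Theorem 1.

## Appendix A. Proof of Lemma 1

The response is $r_s=\sum_{j=t}^{s-1}\Phi_{s,j+1}f_j$. So (2) and Minkowski's inequality give the first bound in (4).

Let $U_N(y,r)$ be defined like $U_N(y)$, but with $r_0=r$. Dynamic programming gives $U_0=0$ and

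$$U_{N+1}(y,r)=\|r\|+\sum_{y'}Q(y,y')\sup_fU_N\big(y',A(y')r+f\big),$$

where $f$ ranges over centered vectors of norm at most one. By H2 and backward induction, $U_N(Y^t)$ also bounds $\mathbb E_t\sum_{s=t}^{t+N-1}\|r_s\|$ for all $\mathcal F_{s+1}$-measurable inputs. It remains to estimate $U_N(y)$.

Linearity and (2) give $|U_N(y,r)-U_N(y)|\le C\|r\|$.

To compare two starting states $y$ and $y'$, use the zero input from $y$ until the chain hits $y'$, at time $\tau$. Then use a nearly optimal horizon-$N$ input for $y'$. This loses at most the last $\tau$ terms of the sum, each with conditional mean at most $C$. Since $\mathbb E\tau\le C$, we get $|U_N(y)-U_N(y')|\le C$.

Finally,
$$U_{N+N'}(y)=\sup\,\mathbb E\Big[\sum_{t<N}\|r_t\|+U_{N'}(Y^N,r_N)\,\Big|\,Y^0=y\Big].$$
The preceding estimates imply $|U_{N+N'}(y)-U_N(y)-U_{N'}(y)|\le C$. Apply Fekete's lemma to the subadditive sequences $C\pm U_N(y)$. It shows that $G=\lim_NU_N(y)/N$ exists and that $|U_N(y)-NG|\le C$. The limit does not depend on $y$.

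A unit input with a suitable sign keeps $\|r_t\|\ge1$ for all $t\ge1$, so $G\ge1$. $\square$

## Appendix B. Proof of Lemma 2

Write $[\,\cdot\,]_t$ for the $L^2$ norm conditional on $\mathcal F_t$. Put $D_1=\max_s[\theta_s-\theta]_t$ and $D_2=\max_s[e_s]_t$, over $t\le s\le t+m$. Both are finite.

**Consensus error.** By H6, the frozen input has norm at most
$$b_0=\gamma\big(\zeta+\zeta|h|+\beta|\theta|\big)\le\beta\gamma|\theta|+C\Omega.$$
Hence (4) gives

$$[\tilde r_s]_t\le Cb_0,\qquad\mathbb E_t\sum_{s=t}^{t+m-1}\|\tilde r_s\|\le(mG+C)\,b_0.\tag{19}$$

Applying $\Pi$ to (1) shows that $e_s$ follows the recursion (3) with input $-\gamma_s\Pi\big(H_i(\theta_i^{(s)};X^{s+1})\big)_i$. This differs from the frozen input by a centered $\mathcal F_{s+1}$-measurable vector of norm at most $\gamma\sqrt n\,L\,(|\theta_s-\theta|+\|e_s\|)$. By (2),

$$e_s=\Phi_{s,t}e+\tilde r_s+d_s,\qquad[d_s]_t\le C\gamma(D_1+D_2).\tag{20}$$

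In particular, $D_2\le\|e\|+Cb_0+C\gamma(D_1+D_2)$.

**Average.** Averaging (1) over the agents gives

$$\theta_s-\theta=-\sum_{j=t}^{s-1}\gamma_jh-\Xi_s-\sum_{j=t}^{s-1}\frac{\gamma_j}n\sum_i\Big[H_i(\theta_i^{(j)};X^{j+1})-H_i(\theta;X^{j+1})\Big],\tag{21}$$

where $\Xi_s=\sum_{j=t}^{s-1}\gamma_j\big(\bar H(\theta;X^{j+1})-h\big)$. By H4, with $\theta$ frozen,

$$\bar H(\theta;X^{j+1})-h=\big[\hat H(\theta;X^{j+1})-P\hat H(\theta;X^j)\big]+\big[P\hat H(\theta;X^j)-P\hat H(\theta;X^{j+1})\big].$$

The first bracket is a bounded martingale difference. The weighted sum of the second bracket is $O(\gamma)$, by summation by parts. Thus

$$[\Xi_s]_t\le C\gamma\sqrt m\le C\eta^2,\qquad|\mathbb E_t\Xi_{t+m}|\le C\gamma\le C\eta\Omega.$$

By H5 and the Cauchy–Schwarz inequality, (21) gives $D_1\le\eta|h|+C\eta^2+L\eta(D_1+D_2)$.

For small $\eta$, the bounds on $D_1$ and $D_2$ together imply $D_1+D_2\le C(\omega+\eta)$. Substituting back gives $D_1\le C\Omega$ and $[d_s]_t\le C\Omega$. With (19) and (20), this proves (6).

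**Conditional mean.** Take $\mathbb E_t$ in (21) at $s=t+m$, and replace $\theta_i^{(j)}$ by $\theta+\tilde r_{j,i}$. By H5, (2) and (20), the cost of this replacement is at most

$$L\sum_j\gamma_j\big(D_1+C\lambda^{j-t}\|e\|+[d_j]_t\big)\le C\eta\Omega+C\gamma\|e\|\le C\eta\Omega.$$

This proves (7). Lastly, H5 and (19) give

$$|u|\le\frac{L\gamma}\eta(mG+C)\,b_0+C\Omega\le(1+C\eta^2)\,GLb_0+C\Omega\le GL\beta\gamma|\theta|+C\Omega,$$

which is (8). $\square$

## Appendix C. Proof of Lemma 4

Fix a large $N$. In this proof, $C$ does not depend on $N$. For each state $y$, Lemma 1 provides a horizon-$N$ input with value at least $NG-C$. There are finitely many states, so these inputs can be taken in a common space $(\mathbb R^k)^n$.

Divide time into cycles. Each cycle has $N$ active steps, followed by one idle step if an independent fair coin shows heads. Let $X^{s+1}$ be the path of $Y$ from the start of the cycle containing step $s$ up to time $s+1$. This is a finite Markov chain satisfying H2.

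At the starts of cycles, $Y$ moves with kernel $Q^N(I+Q)/2$, whose high powers are entrywise positive. So $X^t$ is irreducible on paths of positive probability. Every large integer is a sum of cycle lengths, so $X^t$ is aperiodic if $Y^t$ is.

At an active step, let $f$ be the input chosen for the starting state of the cycle. Let $r_s^\circ$ be its response, started from zero at the beginning of the cycle. Set $g=r_s^\circ/\|r_s^\circ\|$, using a fixed centered unit vector when $r_s^\circ=0$. At an idle step set $f=g=0$. Both $f$ and $g$ are functions of $X^{s+1}$.

To prove (13), condition on $\mathcal F_t$ and on all the coins, so that the cycle boundaries are deterministic. In a complete cycle starting at $s_0\ge t$ we have $r_s=r_s^\circ+\Phi_{s,s_0}r_{s_0}$. At each of its active steps,

$$\langle g(X^{s+1}),r_s\rangle\ge\|r_s^\circ\|-\|\Phi_{s,s_0}r_{s_0}\|.$$

By (2) and (4), such a cycle contributes at least $NG-C$ in expectation. The window contains at least $m/(N+1)-2$ complete cycles. At most $2(N+1)$ steps lie outside them, and each contributes at least $-C$. So the left side of (13) is at least

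$$\frac{NG-C}{N+1}-\frac{CN}m.$$

This exceeds $G'$ when $N$, and then $m$, are large.

For a fixed symmetric matrix, use the optimal input $(\pm1)^t\phi$ of Section 2.1, and take $\phi$ as the default value of $g$. Then $f$ and $g$ both lie in $\{\phi,-\phi\}$ at active steps and vanish at idle steps, so $|f_i|=|g_i|$. $\square$
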